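# An Exact Minimax Theory of Data Poisoning: A Sharp Threshold and Learner-Independent Scaling Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws for data poisoning describe how the clean risk of one training procedure grows with the poison rate $\varepsilon$. We ask how much of this growth every learner must suffer. Minimax rates do not settle the question, because their unspecified constants hide the difference between poisoned and clean risk. We compute that difference for linear regression with $V$ outputs and $D$ examples under arbitrary Huber contamination, as $V/D\to\phi$. Gaussian mean estimation is a special case.

For small fixed $\varepsilon$ below a threshold, the minimax risk is exactly the clean risk divided by $1-\varepsilon$, so the worst poison does no more harm than deleting the examples it replaces. The threshold is sharp as $\varepsilon\to0$. For every feature law with a finite second moment it lies at

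$$\varepsilon\log(1/\varepsilon)=\tfrac12(1-\log2)\,\phi .$$

Above the threshold we find the leading constant of the degradation for bounded features. For heavy-tailed features of index $q$ we find the exponent in every regime. In particular, the fractional exponent $2-2/q$ is unavoidable for $\phi\lesssim\varepsilon\lesssim\sqrt\phi$.

## 1 Introduction

Halder, Dey and Pehlevan (2026) observed that the clean perplexity of a language model grows like a non-integer power of the fraction of poisoned pre-training data. To explain this they solved truncated ridge regression with heavy-tailed covariates of index $q$, where each example touches one coordinate. They obtained the exponent $q/(q+2)$ at a fixed ratio of dimension to sample size, and $2-2/q$ with ample data. They left dense covariances and multi-coordinate examples open.

Those exponents belong to one estimator facing one attack. A better defense might remove them, and a better attack might worsen them. We therefore optimize over both sides and study

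$$\Delta(\varepsilon,\phi):=\mathcal R(\varepsilon,\phi)-\mathcal R(0,\phi),$$

where $\mathcal R(\varepsilon,\phi)$ is the minimax clean risk at poison rate $\varepsilon$ and aspect ratio $\phi$. For a Gaussian mean, the known answer is $\mathcal R\asymp\phi+\varepsilon^2$. This does not determine even the order of $\Delta$ when $\varepsilon\ll\sqrt\phi$. A scaling law requires the minimax risk together with its constant.

**Technical contributions:**

1. **An exact minimax risk.** On an open region of $(\varepsilon,\phi)$ we prove $\mathcal R(\varepsilon,\phi)=\mathcal R(0,\phi)/(1-\varepsilon)$, with the infimum over all estimators and the supremum over all poison distributions. We also locate the boundary of this region as $\varepsilon\to0$ (Result 1). To our knowledge, this is the first exact minimax risk under unrestricted Huber contamination in the proportional regime.

2. **A finite-sample oracle inequality.** Below the threshold, one estimator matches least squares on the unknown clean subset, with constant one, outside an exponentially unlikely event (Result 2). The only condition on the design is that small sets of clean examples have small leverage. This covers dense correlated features whose dimension is proportional to the sample size.

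3. **The law above the threshold.** For bounded features we give the leading constant of $\Delta$ throughout the critical window (Result 3). For heavy-tailed features the exponent varies continuously across that window, then equals $2-2/q$, and finally equals $2$ (Result 4).

## 2 Related Work

**Scaling laws for poisoning.** Our question and our heavy-tailed feature law come from Halder et al. (2026). Their model has noiseless scalar labels. Ours has noisy vector labels, and each example carries information about every output coordinate. Souly et al. (2025) found empirically that backdoors need a nearly constant number of poisoned documents.

**Minimax rates under contamination.** The contamination model is due to Huber (1964). Chen, Gao and Ren (2018) obtained the minimax rate for a Gaussian mean, and Gao (2020) obtained it for multi-output regression, both up to constants. Fractional powers of $\varepsilon$ are known for classes defined by moment bounds (Bakshi and Prasad, 2021). Ours arise for a single known feature law whose ample-data exponent is $2$. Without contamination, least squares is exactly minimax (Mourtada, 2022).

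**Sharp constants.** Donoho and Montanari (2015) found the minimax variance in the proportional regime within the family of Huber estimators, for contaminated noise independent of the features. Adomaityte et al. (2023) analyze M-estimators with heavy-tailed features. Dalalyan and Minasyan (2022) give a robust mean that is efficient as $\varepsilon\to0$. Chen, Ding, Majid and McKelvie (2026) and Iverson et al. (2026) show that the uncorrupted sample mean can be recovered to within $\varepsilon+\sqrt{\varepsilon\phi}$, up to logarithms, even if the adversary sees the sample. By the triangle inequality this gives $\Delta=\tilde O(\sqrt\varepsilon)$ at fixed $\phi$. Under Huber contamination we find the exact value $\varepsilon\phi/(1-\varepsilon)$.

**Methods.** Canonne et al. (2023) use tests on subset sums, and the near-orthogonality of oblivious poison to clean data, for robust mean testing. Blanchard, Fermanian and Marienwald (2024) choose averaging weights by minimizing a confidence bound on the risk. Our estimator uses all three ideas. Our attack hides a direction, as in Diakonikolas, Kane and Stewart (2017). Its analysis belongs to the study of all-or-nothing transitions (Barbier, Macris and Rush, 2020; Niles-Weed and Zadik, 2020). It uses the standard device of a weak side channel, and a planting argument related to that of Mossel et al. (2022).

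## 3 The deletion law and where it ends

### 3.1 The model

A clean example has a feature $x\in\mathbb R^p$ with law $\nu$ and a label

$$y=\Theta^\top x+z\in\mathbb R^V,\qquad z\sim\mathcal N(0,I_V)\ \text{independent of }x .$$

Call its law $\mathcal P_\Theta$. This is a Gaussian model of a linear readout onto $V$ logits. We assume that $\nu$ is known and that $\mathbb E\,xx^\top$ is finite and invertible. After a linear change of coordinates, $\mathbb E\,xx^\top=I_p$, and the clean excess prediction risk is $\|\widehat\Theta-\Theta\|_F^2$. The choice $p=1$, $x\equiv1$ gives Gaussian mean estimation.

The learner sees $D$ independent examples from $(1-\varepsilon)\mathcal P_\Theta+\varepsilon\mathcal Q$. The poison law $\mathcal Q$ is arbitrary, in both features and labels. Put

$$\mathcal R_{D,V}(\varepsilon)=\inf_{\widehat\Theta}\ \sup_{\|\Theta\|_F\le D^2,\ \mathcal Q}\ \mathbb E\|\widehat\Theta-\Theta\|_F^2 .$$

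Estimators may be randomized. The bound on $\Theta$ serves only to limit the loss on exponentially rare events, such as the whole sample being poisoned.

Fix $p,\nu,\varepsilon$ and let $D,V\to\infty$ with $V/D\to\phi\in(0,\infty)$. Every statement about $\mathcal R(\varepsilon,\phi)$ holds for both the upper and the lower limit of $\mathcal R_{D,V}(\varepsilon)$. The clean value is $\mathcal R(0,\phi)=p\phi$.

Define the *poison load* $t$, a rate function $\mathcal I$, and a constant $t_c$ by

$$t=\frac{\varepsilon\log(1/\varepsilon)}{\phi},\qquad \mathcal I(s)=\frac{s-1-\log s}{2},\qquad t_c=\mathcal I(2)=\frac{1-\log2}{2}\approx0.153 .$$

Let $s(t)>1$ be the solution of $\mathcal I(s)=t$.

### 3.2 The exact minimax risk

**Result 1 (Deletion law and sharp threshold).** *For every $\nu$ and every positive $t_0\ne t_c$ there is $\varepsilon_0>0$ such that the following holds for all $0<\varepsilon\le\varepsilon_0$ and all $\phi>0$.*

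*(i) If $t\le t_0<t_c$, then*

$$\mathcal R(\varepsilon,\phi)=\frac{p\phi}{1-\varepsilon}.$$

*(ii) If $t\ge t_0>t_c$, then $\mathcal R(\varepsilon,\phi)>p\phi/(1-\varepsilon)$.*

The proof is in Appendix C. Part (i) is an identity at fixed $\varepsilon$ and $\phi$. Its right side is the risk of a learner who is told which examples are poisoned and discards them.

An informal calculation for mean estimation explains the constant. Suppose the deviations of $k=\varepsilon D$ poisoned examples from the true mean have a sum of squared norm $skV$.

- **When poison hurts.** Averaging everything has risk about $\phi(1+(s-1)\varepsilon)$. Discarding the poison has risk about $\phi(1+\varepsilon)$. Unnoticed poison is therefore worse than deletion when $s>2$.
- **When poison can hide.** A given set of $k$ clean examples has a sum this large with probability about $e^{-V\mathcal I(s)}$. There are about $e^{tV}$ such sets, so poison can hide among them when $\mathcal I(s)<t$.

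Both conditions can hold only when $t>\mathcal I(2)$.

The main difficulty is part (i). At fixed $\varepsilon$ the poisoned examples cannot be identified, and a filter may discard a positive fraction of the clean ones. The learner must recover that whole loss from the information in the poison it keeps.

### 3.3 Arbitrary designs

Let $X\in\mathbb R^{D\times p}$ have rows $x_i^\top$, and fix an integer $k\ge1$. For $B\subset[D]$ write $S_B=\sum_{i\notin B}x_ix_i^\top$. Call $B$ *$\delta$-admissible* if $|B|\le k$, $S_B\succ0$, and

$$\sum_{i\in T}x_ix_i^\top\preceq\delta S_B\qquad\text{for all }T\subset B^c\text{ with }|T|\le k. \tag{1}$$

We say that *$B$ is poisoned* if the labels in $B$ are arbitrary fixed vectors and the other labels follow the model. Least squares on $B^c$ then has risk $V\operatorname{tr}S_B^{-1}$.

**Result 2 (Oracle inequality with constant one).** *For each $t_0\in(0,t_c)$ there are $\delta,c,C>0$, depending only on $t_0$, with the following property. Let $k\le\delta D$ and $k\log(D/k)\le t_0V$. For every $p$ and $X$ there is an estimator such that, for every $\Theta$ and whenever a $\delta$-admissible set $B$ is poisoned,*

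$$\mathbb E\big[\|\widehat\Theta-\Theta\|_F^2\,\mathbf 1_G\big]\le V\operatorname{tr}S_B^{-1}$$

*for an event $G$ of probability at least $1-Ce^{-cV}$.*

The estimator needs only the upper bound $k$, and the guarantee includes $B=\emptyset$. It is built in Appendix A in three steps:

1. Rotate the output space at random and hold out a block of coordinates.
2. Use the other coordinates to list every set that could be the poisoned one.
3. Find linear weights that match the oracle for all listed sets at once, and apply them to the held-out block.

Such weights exist because of an inequality for three independent draws from the list (Lemma 3), which works up to the critical value $s=2$.

**Corollary (Dense features of proportional dimension).** *Let the features be centered Gaussian with any invertible covariance, and let $p/D\to\psi>0$ and $V/D\to\phi$. If $t\le t_0<t_c$ and $\varepsilon,\psi$ are below a constant depending only on $t_0$, then*

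$$\mathcal R_{D,V}(\varepsilon)/V\longrightarrow\frac{\psi}{1-\varepsilon-\psi}.$$

## 4 Scaling exponents above the threshold

The location of the threshold does not depend on $\nu$, but the damage beyond it does. Let $\ell=\operatorname{ess\,sup}\|x\|^2$ be the largest leverage under $\nu$.

**Result 3 (The critical window).** *Let $\varepsilon\to0$ with $t\to t_0\in(0,\infty)$. If $\ell<\infty$, then*

$$\frac{\Delta(\varepsilon,\phi)}{\varepsilon\phi}\longrightarrow p+\ell\,\big(s(t_0)-2\big)_+ .$$

*If $\ell=\infty$ and $t_0>t_c$, the ratio tends to infinity.*

For a Gaussian mean this reads $\Delta\sim\varepsilon\phi\max\{1,s(t_0)-1\}$.

For heavy tails we take the radial law of Halder et al. (2026). Let $p=1$ and $x=\sqrt{U/\mathbb EU}$, where $\mathbb P(U>u)=u^{-q}$ for $u\ge1$, and $q>1$.

**Result 4 (Heavy tails).** *There are $c,C,C_0,\varepsilon_0>0$, depending only on $q$, such that the following hold.*

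*(i) If $\varepsilon\to0$ with $\varepsilon\le C_0\phi$ and $t\to t_0\in(t_c,\infty]$, then*

$$\frac{\Delta(\varepsilon,\phi)}{\varepsilon\phi}=\varepsilon^{-(1-t_c/t_0)/q+o(1)} .$$

*(ii) If $C_0\phi\le\varepsilon\le\varepsilon_0$, then*

$$c\,\big(\phi^{1/q}\varepsilon^{2-2/q}+\varepsilon^2\big)\le\Delta(\varepsilon,\phi)\le C\,\big(\phi^{1/q}\varepsilon^{2-2/q}+\varepsilon^2\big)\log(1/\varepsilon).$$

Both results are proved in Appendix C. With Result 1 they give the following phase diagram for small $\varepsilon$. The last two rows hold up to one logarithm.

| Regime | Minimax degradation $\Delta$ |
|---|---|
| $t<t_c$ | exactly $\varepsilon\phi/(1-\varepsilon)$ |
| $t>t_c$ and $\varepsilon\lesssim\phi$ | $\varepsilon\phi\cdot\varepsilon^{-(1-t_c/t)/q+o(1)}$ |
| $\phi\lesssim\varepsilon\lesssim\sqrt\phi$ | $\phi^{1/q}\varepsilon^{2-2/q}$ |
| $\varepsilon\gtrsim\sqrt\phi$ | $\varepsilon^2$ |

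Thus the two limits fail to commute even for the optimal learner. Sending $\varepsilon\to0$ first gives exponent $1$, and sending $\phi\to0$ first gives exponent $2$. The fractional law lies between them. There the adversary concentrates on rare examples of high leverage, which are too few to reveal the attack.

In terms of the number $k$ of poisoned examples, the threshold is $k\log(D/k)=t_cV$. It is set by the output dimension and depends only logarithmically on the size of the data set.

## 5 Conclusion and limitations

In high-dimensional multi-output regression, poisoning at a small rate is equivalent to deletion up to a universal threshold. Beyond it, heavy tails force fractional exponents on every learner.

The upper bounds use Gaussian noise of known covariance. They also use independence of the poison from the realized clean noise, which is part of Huber's model. The estimators take exponential time. We locate the threshold only as $\varepsilon\to0$, and Result 4(ii) has a logarithmic gap. We prove nothing about the training of transformers, and the resemblance between our threshold and the finding of Souly et al. (2025) is only qualitative.

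## Appendix A. The estimator and its risk

For $u\in\mathbb R^D$, the vector $u_T$ agrees with $u$ on $T$ and vanishes elsewhere. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. The symbol $\circ$ is the entrywise product. Constants $c,C$ may change from line to line.

**Proposition A.** *Fix $t_0>0$, and either (a) a number $t_1\in(0,t_c)$ or (b) a number $\sigma>\max\{2,s(t_0)\}$. There are $\delta_0,c,C>0$, depending only on these numbers, with the following property.*

*Let $\delta\le\delta_0$, $k\le\delta D$ and $k\log(D/k)\le t_0V$. Let $\mathfrak B$ be a family of $\delta$-admissible sets, each with $S_B\succeq\lambda I$, where $\lambda>0$.*

- *In case (a), let $\mathcal T\subset[D]$ and $N\ge\max\{|\mathcal T|,k\}$ satisfy $k\log(N/k)\le t_1V$. Put $\mathcal E=Ck\lambda^{-2}\max_{i\notin\mathcal T}\|x_i\|^2$, where an empty maximum is zero.*
- *In case (b), put $\mathcal E=(\sigma-2)k\lambda^{-2}\max_i\|x_i\|^2$.*

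*Then there is an estimator such that, whenever some $B\in\mathfrak B$ is poisoned,*

$$\mathbb E\big[\|\widehat\Theta-\Theta\|_F^2\mathbf 1_G\big]\le V\big(\operatorname{tr}S_B^{-1}+\mathcal E\big)$$

*for an event $G$ of probability at least $1-Ce^{-cV}$.*

Result 2 is case (a) with $\mathcal T=[D]$, $N=D$ and $t_1=t_0$.

### A.1 A test for the poisoned set

Let $Y$ be a label matrix with $W$ columns. For an admissible $B$, let $\Theta_B$ be the least squares fit on the rows outside $B$. Define the linear map

$$R_Bu=W^{-1/2}(Y-X\Theta_B)^\top u\in\mathbb R^W .$$

Say that $B$ *passes the test $(s,\mathcal T)$* if

$$\|R_Bu\|^2\le s\big(\|u_{B^c}\|^2+\|R_Bu_B\|^2\big)\quad\text{for all $k$-sparse $u$ supported in }\mathcal T. \tag{2}$$

**Lemma 1 (The true set passes).** *Let $1<s_0<s$ and $N\ge\max\{|\mathcal T|,k\}$. If the admissible set $B$ is poisoned, it fails the test $(s,\mathcal T)$ with probability at most*

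$$\exp\big(k\log(N/k)+Ck-W\mathcal I(s_0)\big),\qquad C=C(s_0,s).$$

*Proof.* Condition on $\Theta_B$, which is independent of the residuals outside $B$. This fixes the subspace $\{R_Bu_B:u\in\mathbb R^D\}$. Let $r\le k$ be its dimension and $\Pi$ the projection onto it. For $v$ in this subspace and any $g\in\mathbb R^W$, completing the square gives

$$\|g+v\|^2-s\|v\|^2\le\|g\|^2+\frac{\|\Pi g\|^2}{s-1}=:\|g\|_*^2 .$$

It therefore suffices to show $\|R_Bu\|_*^2\le s\|u\|^2$ for $k$-sparse $u$ supported in $\mathcal T\setminus B$.

There are at most $(eN/k)^k$ maximal supports $T$. On each of them, $\sqrt W R_B$ has the law of $\mathsf GM$. Here $\mathsf G$ is a standard Gaussian $W\times|T|$ matrix, and $M$ is the square root of a principal submatrix of the residual projection, so $\|M\|_{\rm op}\le1$.

Let $g\sim\mathcal N(0,I_W)$ and $\alpha=1-1/s_0$. Since $\alpha s/(s-1)<1$,

$$\mathbb E\,e^{\alpha\|g\|_*^2/2}=(1-\alpha)^{-(W-r)/2}\Big(1-\frac{\alpha s}{s-1}\Big)^{-r/2}\le s_0^{W/2}e^{Ck}.$$

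Markov's inequality gives $\mathbb P(\|g\|_*^2>s_0W)\le e^{Ck-W\mathcal I(s_0)}$.

The unit sphere of $\mathbb R^T$ has a net of mesh $1-\sqrt{s_0/s}$ and size at most $e^{Ck}$. If $\|\mathsf Gu\|_*^2\le s_0W$ on the net, then $\|\mathsf Gu\|_*^2\le sW$ on the sphere. A union bound over nets and supports finishes the proof. ∎

### A.2 Passing sets have nearly equal residuals

**Lemma 2.** *Let $\delta\le1/2$, and let $B,B'$ be $\delta$-admissible sets that pass $(\bar s,[D])$. If $u$ is $k$-sparse and vanishes on $B'$, then*

$$\|R_Bu-R_{B'}u\|\le4\delta\sqrt{\bar s}\,\|u\| .$$

*Proof.* Let $F=(B\cup B')^c$ and $S=\sum_{i\in F}x_ix_i^\top$. By (1), $S\succeq\frac12S_B$ and $S\succeq\frac12S_{B'}$. Put $a=S^{-1}X^\top u$ and $z=Xa$, so that $X^\top z_F=X^\top u$. The map $R_B-R_{B'}$ depends on its argument only through its image under $X^\top$. Hence

$$(R_B-R_{B'})u=R_Bz_F-R_{B'}z_F=-R_Bz_{B'\setminus B}+R_{B'}z_{B\setminus B'} .$$

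The last step uses the normal equations $R_Bz_{B^c}=0$ and $R_{B'}z_{(B')^c}=0$.

By (2), the right side has norm at most $\sqrt{\bar s}\,(\|z_{B'\setminus B}\|+\|z_{B\setminus B'}\|)$. By (1), the square of each of these two norms is at most

$$2\delta\,a^\top Sa=2\delta\,u^\top XS^{-1}X^\top u\le4\delta\,u^\top XS_{B'}^{-1}X^\top u\le4\delta^2\|u\|^2 .\qquad∎$$

### A.3 The three-replica inequality

Put $\kappa_s=s/2$ for $s\le2$, and $\kappa_s=\min\{s,\,s(s-1)/2\}$ for $s\ge2$.

**Lemma 3.** *Let $1<s\le\bar s$ and $\delta\le1/2$. Let $B$ have any distribution on the $\delta$-admissible sets that pass both $(s,\mathcal T)$ and $(\bar s,[D])$. Put $a_i=\mathbb P(i\in B)$ and $w_i=1-a_i$. For every $z$ supported in $\mathcal T$,*

$$\mathbb E\|R_B(w\circ z)_B\|^2\le\sum_iz_i^2\,a_iw_i\,(sw_i+\kappa_sa_i+C\delta),\qquad C=C(\bar s).$$

*Proof.* Let $B',B''$ be independent copies of $B$. Define three disjoint subsets of $B$:

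$$T_0=B\setminus(B'\cup B''),\qquad T_1=(B\cap B'')\setminus B',\qquad T_2=(B\cap B')\setminus B'' .$$

Put $g_l=R_Bz_{T_l}$ and $n_l=\|z_{T_l}\|^2$. We have $(w\circ z)_B=\mathbb E_{B'}\,z_{B\setminus B'}$, with $B\setminus B'=T_0\cup T_1$ and $B\setminus B''=T_0\cup T_2$. The left side of the lemma is therefore $\mathbb E\,\Phi$, where

$$\Phi=\langle g_0+g_1,\ g_0+g_2\rangle .$$

Each $T_l$ avoids $B'$ or $B''$. By Lemma 2 and (2), the three vectors $R_Bz_{T_l}$, $R_{B'}z_{T_l}$, $R_{B''}z_{T_l}$ have norm at most $C\sqrt{n_l}$ and lie within $C\delta\sqrt{n_l}$ of one another. So we may use the tests for $B'$ and $B''$ with the vectors $g_l$, at an additive cost $C\delta(n_0+n_1+n_2)$. In this proof, $\lessapprox$ denotes inequality up to such a cost.

The set $B'$ contains $T_2$ and avoids $T_0\cup T_1$. Apply its test to $z_{T_0}+\frac12(z_{T_1}+z_{T_2})$ and to $\frac12(z_{T_1}+z_{T_2})$. Both are supported in $B\cap\mathcal T$, hence $k$-sparse. With $\bar g=(g_1+g_2)/2$ we obtain

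$$\|g_0+\bar g\|^2\lessapprox sn_0+\tfrac s4\big(n_1+\|g_2\|^2\big),\qquad\|\bar g\|^2\lessapprox\tfrac s4\big(n_1+\|g_2\|^2\big).$$

Insert these in the identity

$$\Phi=\|g_0+\bar g\|^2+\|\bar g\|^2-\tfrac12\big(\|g_1\|^2+\|g_2\|^2\big).$$

The test for $B''$ gives the same bound with the indices $1$ and $2$ exchanged. Averaging the two bounds,

$$\Phi\lessapprox sn_0+\frac s4(n_1+n_2)+\frac{s-2}4\big(\|g_1\|^2+\|g_2\|^2\big). \tag{3}$$

If $s\le2$, drop the last term. If $s\ge2$, use $\|g_l\|^2\lessapprox sn_l$ in it. For all $s$ we also have

$$\Phi\le\tfrac12\|g_0+g_1\|^2+\tfrac12\|g_0+g_2\|^2\lessapprox sn_0+\tfrac s2(n_1+n_2).$$

Together these give $\Phi\lessapprox sn_0+\kappa_s(n_1+n_2)/2$. Finally, $\mathbb En_0=\sum_iz_i^2a_iw_i^2$ and $\mathbb En_1=\mathbb En_2=\sum_iz_i^2a_i^2w_i$. ∎

### A.4 Weights that serve every passing set

In case (a), fix $s\in(s(t_1),2)$ and $\bar s>\max\{2,s(t_0)\}$. In case (b), take $\mathcal T=[D]$ and fix $s=\bar s$ strictly between $\max\{2,s(t_0)\}$ and $\sigma$.

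Let $\mathfrak S$ consist of the sets in $\mathfrak B$ that pass both $(s,\mathcal T)$ and $(\bar s,[D])$. For $\eta>0$ and a matrix $A\in\mathbb R^{D\times p}$ with columns $A_j$, define

$$f_B(u)=\|u_{B^c}\|^2+(1+\eta)\|R_Bu_B\|^2,\qquad F_B(A)=\sum_{j=1}^pf_B(A_j).$$

**Lemma 4.** *If $\eta$ and $\delta_0$ are small enough and $\mathfrak S\neq\emptyset$, there is $A$ with $A^\top X=I_p$ and*

$$F_B(A)\le\operatorname{tr}S_B^{-1}+\mathcal E\qquad\text{for all }B\in\mathfrak S .$$

*Proof.* Minimize $\max_{B\in\mathfrak S}(F_B(A)-\operatorname{tr}S_B^{-1})$ over the affine space $A^\top X=I_p$. The $F_B$ are finitely many positive semidefinite quadratic forms. The objective is constant along their common null directions in this space and coercive across them, so the minimum is attained.

By the minimax theorem it suffices to find, for each distribution of $B$ on $\mathfrak S$, a feasible $A$ with $\mathbb EF_B(A)\le\mathbb E\operatorname{tr}S_B^{-1}+\mathcal E$. Take $a_i,w_i$ as in Lemma 3. We claim that for every $z\in\mathbb R^D$,

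$$\mathbb Ef_B(w\circ z)\le\sum_iw_iz_i^2+\begin{cases}C\sum_{i\notin\mathcal T}a_iz_i^2&\text{in case (a)},\\[2pt](\sigma-2)\sum_ia_iz_i^2&\text{in case (b)}.\end{cases} \tag{4}$$

The first term of $f_B(w\circ z)$ has mean $\sum_iw_i^3z_i^2$, and

$$w_i=w_i^3+a_iw_i(2w_i+a_i). \tag{5}$$

In case (a), split $z=z_{\mathcal T}+z_{\mathcal T^c}$ and use $\|g+g'\|^2\le(1+\eta)\|g\|^2+(1+\eta^{-1})\|g'\|^2$. Apply Lemma 3 with $(s,\mathcal T)$ to the first part and with $(\bar s,[D])$ to the second. For $i\in\mathcal T$, the coefficient of $z_i^2$ is at most

$$w_i^3+(1+\eta)^2(s/2+C\delta)\,a_iw_i(2w_i+a_i).$$

Since $s<2$, (5) shows that this is at most $w_i$ for small $\eta$ and $\delta$. For $i\notin\mathcal T$ the coefficient is at most $w_i+Ca_i$.

In case (b) we have $\kappa_s\le1+2(s-2)$, as one checks separately for $s\le3$ and $s\ge3$. Hence

$$sw_i+\kappa_sa_i\le(2w_i+a_i)+(s-2)(w_i+2a_i).$$

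Since $w_i(w_i+2a_i)=1-a_i^2\le1$, the coefficient of $z_i^2$ is at most $w_i+(s-2+C\eta+C\delta)a_i$. This proves (4).

Now put

$$\bar S=\mathbb ES_B=X^\top\operatorname{diag}(w)X,\qquad A=\operatorname{diag}(w)X\bar S^{-1}.$$

Then $A^\top X=I_p$. Sum (4) over the columns $z$ of $X\bar S^{-1}$. The main terms add up to $\operatorname{tr}\bar S^{-1}$, which is at most $\mathbb E\operatorname{tr}S_B^{-1}$ by convexity. The other terms add up to at most $\mathcal E$, because $\sum_ia_i\le k$ and $\|\bar S^{-1}x_i\|\le\|x_i\|/\lambda$. ∎

### A.5 Proof of Proposition A

We use a standard consequence of concentration on the sphere and a net argument (Vershynin, 2018, Chapters 4 and 5). Let $\Pi$ project onto a uniformly random $r$-dimensional subspace of $\mathbb R^n$. Fix a subspace of dimension at most $k$, and $\gamma\in(0,1)$. With probability at least $1-2\cdot9^ke^{-c\gamma^2n}$, every $v$ in the fixed subspace satisfies

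$$\big|\,\|\Pi v\|^2-(r/n)\|v\|^2\big|\le\gamma\|v\|^2 . \tag{6}$$

**The estimator.** Rotate all labels by one Haar orthogonal matrix. Split the $V$ coordinates into $J$ blocks whose sizes differ by at most one. For a block $b$ of size $V_b$, compute $\mathfrak S$ from the other $W=V-V_b$ columns. Let $A$ be the minimizer of least norm in the proof of Lemma 4, or $A=0$ if $\mathfrak S$ is empty. Estimate block $b$ of the rotated parameter by $A^\top Y^{(b)}$, where $Y^{(b)}$ is block $b$ of the rotated labels. Finally, undo the rotation.

**Constants.** Fix $\eta$ as in Lemma 4. Choose $J$ so that $(1-2/J)\mathcal I(\bar s)>t_0$, and in case (a) also $(1-2/J)\mathcal I(s)>t_1$. We may assume $V\ge J$ by enlarging $C$. Choose $\delta_0$ last. This makes $k/V\le t_0/\log(1/\delta_0)$ as small as we need.

**The good event.** Let $B$ be the poisoned set. Given the rotation, the clean noise is still standard Gaussian. By Lemma 1, with $s_0$ close to the level of each test, $B\in\mathfrak S$ with probability at least $1-Ce^{-cV}$.

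For $u$ supported in $B$, put $v(u)=\sum_iu_i(y_i-\Theta^\top x_i)$. Before the rotation, these vectors fill a fixed subspace of dimension at most $k$. After the rotation, let $v_b(u)$ be the part in block $b$ and $v_{-b}(u)$ the rest. By (6), with probability at least $1-Ce^{-cV}$,

$$\|v_b(u)\|^2/V_b\le(1+\eta)^{1/2}\,\|v_{-b}(u)\|^2/W\qquad\text{for all such }u .$$

Next, $\sqrt WR_Bu=v_{-b}(u)-\zeta(u)$, where $\zeta(u)$ is the contribution of the least squares error on $B^c$. Given the rotation, the vectors $\zeta(u)$ fill a uniformly random subspace of $\mathbb R^W$ of dimension at most $k$. The norm $\sqrt W\|R_Bu\|$ is at least the distance from $v_{-b}(u)$ to that subspace. By (6) again, with probability at least $1-Ce^{-cV}$,

$$\|v_{-b}(u)\|^2/W\le(1+\eta)^{1/2}\|R_Bu\|^2\qquad\text{for all such }u .$$

Let $G_b$ be the intersection of these three events.

**The risk.** Both $G_b$ and $A$ are determined by the rotation and the columns outside block $b$. Condition on these. Since $A^\top X=I_p$ and the clean noise in block $b$ is still standard Gaussian, the expected squared error on block $b$ is

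$$\sum_j\Big(V_b\|(A_j)_{B^c}\|^2+\big\|v_b\big((A_j)_B\big)\big\|^2\Big).$$

On $G_b$ this is at most $V_bF_B(A)\le V_b(\operatorname{tr}S_B^{-1}+\mathcal E)$. Sum over $b$ and take $G=\bigcap_bG_b$. ∎

## Appendix B. The attack

Fix $0\le\varepsilon_1\le\varepsilon\le1/2$, a number $\beta>0$, and a bounded set $\Omega\subset\mathbb R^p\setminus\{0\}$ with $\nu(\Omega)>0$. Put

$$m=\mathbb E[x\mid x\in\Omega],\qquad h=\mathbb E[\|x\|^2\mid x\in\Omega].$$

Draw one shift $v\sim\mathcal N(0,(\beta/V)I_V)$. Each example is then independently of one of three kinds:

- With probability $1-\varepsilon$ it is clean.
- With probability $\varepsilon_1$ it has $x\sim\nu(\cdot\mid\Omega)$ and $y=\Theta^\top x+v+z$.
- Otherwise it has $x=0$ and $y=z$.

For each $(\Theta,v)$ this is a Huber contamination of rate $\varepsilon$. In this appendix, $B$ is the set of examples of the second kind. Let $\Xi=Y-X\Theta$, with rows $\xi_i=\mathbf 1_{i\in B}\,v+z_i$. Given $X$, the indices with $x_i\in\Omega$ belong to $B$ independently with probability

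$$\varepsilon'=\frac{\varepsilon_1}{(1-\varepsilon)\nu(\Omega)+\varepsilon_1}\le\frac{2\varepsilon_1}{\nu(\Omega)} .$$

Define $\mathsf M=\liminf_{D\to\infty}\mathbb E\|v-\mathbb E[v\mid X,\Xi]\|^2$.

### B.1 The Bayes risk

**Lemma 5.**

$$\mathcal R(\varepsilon,\phi)\ge\frac{p\phi}{1-\varepsilon}+\frac{\varepsilon_1}{(1-\varepsilon)^2}\left[\frac{\varepsilon_1\mathsf M\,\|m\|^2}{(1+2\varepsilon_1h)^2}-\phi h\right]. \tag{7}$$

*In particular, $\varepsilon_1=0$ gives $\mathcal R(\varepsilon,\phi)\ge p\phi/(1-\varepsilon)$.*

*Proof.* Give $\Theta$ independent $\mathcal N(0,1)$ entries. Estimators may be projected onto the ball $\|\Theta\|_F\le D^2$, and the prior has exponentially small mass and second moment outside it. So the minimax risk is at least the Bayes risk minus $o(1)$.

Let $S=X^\top X$ and $g=(S+I)^{-1}\sum_{i\in B}x_i$. Given $(X,Y,B,v)$, the posterior of $\Theta$ has mean $(S+I)^{-1}X^\top Y-gv^\top$ and total variance $V\operatorname{tr}(S+I)^{-1}$. The Bayes risk therefore equals

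$$V\,\mathbb E\operatorname{tr}(S+I)^{-1}+\mathbb E\big\|gv^\top-\mathbb E[gv^\top\mid X,Y]\big\|_F^2 . \tag{8}$$

Let $\Sigma=\mathbb ES/D=(1-\varepsilon)I+\varepsilon_1\mathbb E[xx^\top\mid x\in\Omega]$. By Jensen's inequality, the first term has lower limit at least

$$\phi\operatorname{tr}\Sigma^{-1}\ge\frac{p\phi}{1-\varepsilon}-\frac{\varepsilon_1\phi h}{(1-\varepsilon)^2}.$$

Revealing $\Theta$ can only decrease the second term, and it replaces the conditioning by $(X,\Xi)$.

By the law of large numbers, $g\to g_\infty=\varepsilon_1\Sigma^{-1}m$ in probability. The convergence also holds in $L^2$. Indeed $\|g\|^2\le D/(1+\lambda_{\min}(S))$, and $\lambda_{\min}(S)\ge cD$ outside an exponentially unlikely event, by Hoeffding's inequality for truncated features.

Since $v$ is independent of $g$, the second term of (8) has lower limit at least $\|g_\infty\|^2\mathsf M$. Finally, $\|\Sigma\|_{\rm op}\le(1-\varepsilon)(1+2\varepsilon_1h)$. ∎

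### B.2 When the shift cannot be estimated

**Lemma 6.** *Let $\rho=\varepsilon_1/\phi>0$.*

*(i) Fix $s>1$ and $t_1>\mathcal I(s)$. There are $\rho_0,C>0$, depending only on $s$ and $t_1$, with the following property. If $\rho\le\rho_0$, $\beta=(s-1)/\rho$ and $\rho\log(1/\varepsilon')\ge t_1$, then*

$$\rho\,\mathsf M\ge s-1-C\rho^{1/4}.$$

*(ii) If $\beta=1$, then $\mathsf M\ge\exp(-4\rho\varepsilon')$.*

*Proof.* (i) Put $k=\rho V$. Then $v\sim\mathcal N(0,\frac{s-1}kI)$, and $|B|/k\to1$ in every $L^r$ with $r<\infty$. Put $\gamma=\rho^{1/4}$ and add a side observation $\xi_0=\sqrt{\gamma k}\,v+z_0$, with fresh standard Gaussian noise $z_0$.

Let $K$ be the Kullback–Leibler divergence of $(X,\Xi,\xi_0)$ from the null law, under which $\Xi$ and $\xi_0$ are standard Gaussian and independent of $X$. A law with mean $\mu$ has divergence at least $\|\mu\|^2/2$ from $\mathcal N(0,I)$. The chain rule thus gives

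$$K\ge\tfrac12\gamma k\,\mathbb E\big\|\mathbb E[v\mid X,\Xi]\big\|^2 . \tag{9}$$

We now bound $K$ from above. With $v'$ an independent copy of $v$, define for $T\subset[D]$

$$\Lambda_T=\mathbb E_{v'}\exp\Big(\Big\langle v',\sqrt{\gamma k}\,\xi_0+\sum_{i\in T}\xi_i\Big\rangle-\tfrac12(\gamma k+|T|)\|v'\|^2\Big).$$

The likelihood ratio is $\mathbb E_{B'}\Lambda_{B'}$, where $B'$ is an independent copy of $B$ given $X$. The rows outside $B$ are pure noise, so averaging over them turns $\Lambda_{B'}$ into $\Lambda_{B'\cap B}$. Also, $B'\cap B=T$ has conditional probability at most $(\varepsilon')^{|T|}$. Jensen's inequality gives

$$K\le\mathbb E\log\sum_{T\subset B}(\varepsilon')^{|T|}\Lambda_T . \tag{10}$$

Given $B$, and for $T\subset B$, the vector $(\sqrt{\gamma k}\,\xi_0+\sum_{i\in T}\xi_i)/\sqrt{\gamma k+|T|}$ has law $\mathcal N(0,s_TI)$, where

$$s_T=1+(s-1)(\gamma+|T|/k).$$

Write its squared norm as $s_T\chi_T$, so that $\chi_T\sim\chi^2_V$. Gaussian integration yields

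$$\log\Lambda_T=V\mathcal I(s_T)+\tfrac12(s_T-1)(\chi_T-V).$$

The chi-square tail bound and a union bound over the $2^{|B|}$ subsets give

$$\mathbb E\big[\max_{T\subset B}(\chi_T-V)_+\mid B\big]\le C\big(\sqrt{V(|B|+1)}+|B|+1\big).$$

Bound the sum in (10) by $2^{|B|}$ times its largest term, and use $\log(1/\varepsilon')\ge t_1V/k$. With $\alpha$ standing for $|T|/k$,

$$\limsup\frac KV\le\max_{0\le\alpha\le1}\Big[\mathcal I\big(1+(s-1)(\gamma+\alpha)\big)-\alpha t_1\Big]+C\sqrt\rho .$$

The bracket is convex in $\alpha$. At $\alpha=1$ it is negative for small $\rho_0$, because $\mathcal I(s)<t_1$. At $\alpha=0$ it is at most $\gamma^2(s-1)^2/4$. Hence $\limsup K/V\le C\sqrt\rho$.

By (9), $\limsup\rho\,\mathbb E\|\mathbb E[v\mid X,\Xi]\|^2\le C\rho^{1/4}$. Subtract this from $\rho\,\mathbb E\|v\|^2=s-1$.

(ii) The chi-square divergence of $(1-\varepsilon')\mathcal N(0,I)+\varepsilon'\mathcal N(v,I)$ from $\mathcal N(0,I)$ is $(\varepsilon')^2(e^{\|v\|^2}-1)$. It bounds the Kullback–Leibler divergence, and $\mathbb Ee^{\|v\|^2}\to e$. On average $D\varepsilon_1/\varepsilon'$ examples have $x_i\in\Omega$. So for large $D$, the mutual information between $v$ and $(X,\Xi)$ is at most $2D\varepsilon_1\varepsilon'$. By the Gaussian rate–distortion bound, the mean squared error is at least $\exp(-4D\varepsilon_1\varepsilon'/V)$. ∎

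## Appendix C. Proofs of the scaling laws

### C.1 Reduction to a fixed design

Fix $\delta\le1/2$, and choose $M_0$ with $\mathbb E[\|x\|^2\mathbf 1_{\|x\|>M_0}]\le\delta/8$. For any fixed $M\ge M_0$, let the learner replace each example with $\|x_i\|>M$ by a zero feature and a fresh standard Gaussian label. Put

$$\Sigma_M=\mathbb E[xx^\top\mathbf 1_{\|x\|\le M}],\qquad k=\lceil(1+\delta)\varepsilon D\rceil,\qquad\lambda=(1-\delta)D .$$

Let $B$ be the set of poisoned examples. Suppose that $\varepsilon\le\delta/4$ and $12\varepsilon M_0^2\le\delta$. These conditions do not involve $M$. By Hoeffding's inequality, the following hold outside an event of probability exponentially small in $D$:

- $|B|\le k$.
- $S_B/D$ is within any prescribed distance of $(1-\varepsilon)\Sigma_M$. In particular, $S_B\succeq\lambda I$.
- Any $k$ clean rows satisfy $\sum\|x_i\|^2\le kM_0^2+\delta D/4\le\delta D/2$.

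Then $B$ belongs to the family $\mathfrak B$ of $\delta$-admissible sets with $S_B\succeq\lambda I$, and this family depends only on $X$. Given $B$, $X$ and the poisoned labels, the clean noise is standard Gaussian. Moreover, $k\le\delta D$ for large $D$, and $\lim k\log(D/k)/V\le(1+\delta)t$.

So Proposition A applies conditionally. Project its estimator onto the parameter ball. The loss is then at most $4D^4$, and the exceptional events contribute $o(1)$. We obtain

$$\mathcal R(\varepsilon,\phi)\le\frac{\phi\operatorname{tr}\Sigma_M^{-1}}{1-\varepsilon}+\limsup V\mathcal E, \tag{11}$$

where $\mathcal E$ is replaced by any deterministic upper bound. Note that $\operatorname{tr}\Sigma_M^{-1}\to p$ as $M\to\infty$.

### C.2 Proof of Result 1 and the Corollary

(i) Pick $t_0'\in(t_0,t_c)$. Use case (a) of Proposition A with both load parameters equal to $t_0'$ and with $\mathcal T=[D]$. Take $\delta\le\delta_0$ with $(1+\delta)t_0<t_0'$. Then $\mathcal E=0$. Letting $M\to\infty$ in (11) gives the upper bound, and Lemma 5 gives the lower bound.

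The risk is nondecreasing in $\varepsilon$, because the contamination classes are nested. Together with Lemma 5 at $\varepsilon=0$, part (i) therefore also gives $\mathcal R(0,\phi)=p\phi$.

(ii) Choose $s>2$ and $t_1$ with $\mathcal I(s)<t_1<t_0$. Let $\Omega$ be a ball around a nonzero point of the support of $\nu$, so small that $(s-1)\|m\|^2>h$. Choose $\varepsilon_1\le\varepsilon$ with $\varepsilon_1\log(1/\varepsilon_1)=t_0\phi$.

If $\varepsilon_0$ is small, then $\rho=t_0/\log(1/\varepsilon_1)$ is small and $\rho\log(1/\varepsilon')\ge t_1$. By Lemma 6(i), the bracket in (7) is at least

$$\phi\left[\frac{(s-1-C\rho^{1/4})\|m\|^2}{(1+2\varepsilon_1h)^2}-h\right]. \tag{12}$$

This is positive for small $\varepsilon_0$. ∎

*Proof of the Corollary.* Whiten the features, and choose $\delta$ and $k$ as in part (i). By the Gaussian singular value bounds and a union bound, the following hold outside an exponentially unlikely event. We have $S_B\succeq(D/2)I$, and any $k$ clean rows have squared operator norm at most $C(p+k\log(eD/k))$. The latter is at most $\delta D/2$ when $\varepsilon$ and $\psi$ are small. So $B$ is admissible, and Result 2 applies.

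On this event $\operatorname{tr}S_B^{-1}$ is bounded. It converges in probability to $\psi/(1-\varepsilon-\psi)$ by the Marchenko–Pastur law. This gives the upper bound. The first term of (8) with $\varepsilon_1=0$ gives the matching lower bound, since $pV=o(D^4)$ keeps the prior inside the parameter ball. ∎

### C.3 Proof of Result 3

Suppose $\ell<\infty$. Take $M=M_0=\sqrt\ell$ and any $\sigma>\max\{2,s(t_0)\}$. Use case (b) of Proposition A, with a load parameter slightly above $t_0$. For small $\delta$ and then small $\varepsilon$, (11) gives

$$\frac{\Delta}{\varepsilon\phi}\le\frac p{1-\varepsilon}+(\sigma-2)\,\ell\,\frac{1+\delta}{(1-\delta)^2}.$$

Let $\varepsilon\to0$, then $\delta\to0$, and then decrease $\sigma$.

For the lower bound, $\varepsilon_1=0$ gives $\liminf\Delta/(\varepsilon\phi)\ge p$. Next take $\varepsilon_1=\varepsilon$, a fixed $\Omega$, and any $s\in(1,s(t_0))$. Then $\rho\to0$ and $\rho\log(1/\varepsilon')\to t_0$. By (7) and (12),

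$$\liminf\frac\Delta{\varepsilon\phi}\ge p+(s-1)\|m\|^2-h .$$

Shrink $\Omega$ to a nonzero point $x_0$ of the support. The right side tends to $p+(s-2)\|x_0\|^2$. Let $s\uparrow s(t_0)$ and $\|x_0\|^2\to\ell$. This also covers $\ell=\infty$. ∎

### C.4 Proof of Result 4(ii)

For $\tau\ge1$ we have $\mathbb P(x^2>\tau)=(\tau\,\mathbb EU)^{-q}$ and $\mathbb E[x^2\mathbf 1_{x^2>\tau}]\le C\tau^{1-q}$. We take $C_0\ge1$.

**Lower bound.** First let $\varepsilon\le\sqrt\phi$. Take $\tau=(\phi/\varepsilon^2)^{1/q}$, $\Omega=[\sqrt\tau,\sqrt{2\tau}]$, $\varepsilon_1=\varepsilon$ and $\beta=1$. Then $\rho\varepsilon'\le C\varepsilon^2\tau^q/\phi=C$, so Lemma 6(ii) gives $\mathsf M\ge c$.

Also $m^2\ge\tau$, $h\le2\tau$ and $\varepsilon\tau\le\varepsilon^{1-1/q}\le1$. The bracket in (7) is thus at least $(c\varepsilon-2\phi)\tau$. For large $C_0$,

$$\Delta\ge c\,\varepsilon^2\tau=c\,\phi^{1/q}\varepsilon^{2-2/q},$$

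and this term dominates $\varepsilon^2$.

Now let $\varepsilon>\sqrt\phi$. For small $\varepsilon_0$ we have $\sqrt\phi\ge C_0\phi$, so monotonicity and the previous case give $\Delta\ge c\phi$.

By Pinsker's inequality, two parameters at distance $2\varepsilon$ give laws within total variation $\varepsilon$. Their contamination classes then intersect, since $1-\varepsilon$ times the maximum of the two densities has mass at most one. Hence $\Delta+\phi\ge\varepsilon^2$. The two bounds together give $\Delta\ge c\varepsilon^2$.

**Upper bound.** Here there are more poisoned examples than output coordinates, so we decouple by adding noise. The estimator selects examples using a noisy copy of the labels, and then fits the original labels.

Put $\tau=\tau_0\max\{1,(\phi/\varepsilon^2)^{1/q}\}$ with $\tau_0$ a large constant, and $k=\lceil2\varepsilon D\rceil$. Replace the examples with $x_i^2>\tau$ as in C.1. Since $\varepsilon\tau\le\tau_0\varepsilon^{1-1/q}$, we may assume $k\tau\le D/4$. Outside an exponentially unlikely event, the poisoned set has $|B|\le k$ and

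$$S_B\ge(1-2\varepsilon-C\tau^{1-q})D\ge D/2 .$$

Condition on such $B$ and features, and on the poisoned labels. Removing $k$ further examples leaves a sum of squared features of at least $D/4$. Write $x\in\mathbb R^D$ for the feature vector and $\theta\in\mathbb R^V$ for the parameter. Write $\theta_T(Y)$ for the least squares fit to $Y$ outside $T$.

*Selection.* Draw a standard Gaussian $D\times V$ matrix $Z'$. Put $\widetilde Y=Y+Z'$ and $L^2=C(V+k\log(eD/k))$. Let $\widehat B$ be the first set $T$ of size at most $k$, in a fixed order, such that

$$\big\|(\widetilde Y-x\,\theta_T(\widetilde Y)^\top)^\top u\big\|\le L\|u\|\quad\text{for all $k$-sparse $u$ vanishing on }T. \tag{13}$$

Take $\widehat B=\emptyset$ if there is no such set. The estimate is $\widehat\theta=\theta_{\widehat B}(Y)$, to be projected onto the parameter ball at the end.

*Distance to the oracle.* Let $\omega=\theta_B(Y)-\theta\sim\mathcal N(0,I/S_B)$. By Gaussian norm bounds and a union bound, the following hold with probability at least $1-Ce^{-cV}$:

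- $B$ satisfies (13).
- $\|Z'^\top u\|\le L\|u\|$ for all $k$-sparse $u$.
- $\|\omega\|$ and $\|\theta_B(Z')\|$ are at most $2\sqrt{V/S_B}$.

Put $r_0=L\sqrt{k\tau}/D$, and work on this event. As in Lemma 2, the normal equations express $S_{B\cup\widehat B}\,(\theta_{\widehat B}(\widetilde Y)-\theta_B(\widetilde Y))$ as the difference of two vectors bounded by (13), with $u=x_{\widehat B\setminus B}$ and $u=x_{B\setminus\widehat B}$. Hence $\|\theta_{\widehat B}(\widetilde Y)-\theta_B(\widetilde Y)\|\le Cr_0$. Also

$$S_{\widehat B}\big(\theta_{\widehat B}(Z')-\theta_B(Z')\big)=Z'^\top\big(x_{B\setminus\widehat B}-x_{\widehat B\setminus B}\big)+(S_B-S_{\widehat B})\,\theta_B(Z').$$

Since $|S_B-S_{\widehat B}|\le k\tau\le S_B$, this gives $\|\theta_{\widehat B}(Z')-\theta_B(Z')\|\le Cr_0$. By linearity, $\|\widehat\theta-\theta_B(Y)\|\le Cr_0$.

*The cross term.* Let $\mathcal F$ be generated by the clean residuals $z_i-x_i\omega$ and the rows $z_i'$ for $i\notin B$, together with the vectors $z_i'-x_i\omega$ for $i\in B$. These determine $\widetilde Y-x(\theta+\omega)^\top$, and hence $\widehat B$. Therefore

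$$\widehat\theta-\theta=\alpha\,\omega+r,\qquad\alpha=S_{B\cup\widehat B}/S_{\widehat B}\in[0,1],$$

where $\alpha$ and $r$ are $\mathcal F$-measurable. Indeed, $r$ is a weighted sum of clean residuals and of the fixed deviations of the poisoned labels.

We have $r=\widehat\theta-\theta_B(Y)+(1-\alpha)\omega$ and $1-\alpha\le4k\tau/D$. So the event $G=\{\|r\|\le Cr_0\}\in\mathcal F$ has probability at least $1-Ce^{-cV}$.

Among the generators of $\mathcal F$, only the vectors $z_i'-x_i\omega$ carry information on $\omega$. Thus

$$\mathbb E\big\|\mathbb E[\omega\mid\mathcal F]\big\|^2=V\Big(\frac1{S_B}-\frac1{S_B+\|x_B\|^2}\Big)\le\frac{Vk\tau}{S_B^2}\le Cr_0^2 .$$

Expand the square and condition the cross term on $\mathcal F$. This gives

$$\mathbb E\big[\|\widehat\theta-\theta\|^2\mathbf 1_G\big]\le V/S_B+Cr_0^2 .$$

Passing to the limit,

$$\Delta\le C\phi(\varepsilon+\tau^{1-q})+C\varepsilon\tau\big(\phi+\varepsilon\log(1/\varepsilon)\big)\le C\varepsilon^2\tau\log(1/\varepsilon),$$

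because $\phi\le\varepsilon$ and $\phi\tau^{-q}\le\varepsilon^2$. ∎

### C.5 Proof of Result 4(i)

First let $t_0<\infty$. Put $b_*=(1-t_c/t_0)/q$, and let $\tau=\varepsilon^{-b}$ with $0<b<1/q$.

**Upper bound.** Take $b>b_*$, so that $(1-qb)t_0<t_c$. In C.1, let $\mathcal T=\{i:x_i^2>\tau\}$. Since $\varepsilon\le\tau^{-q}$, outside an exponentially unlikely event

$$\max\{|\mathcal T|,k\}\le N:=4D\tau^{-q}.$$

As $D\to\infty$ and then $\varepsilon\to0$, the ratio $k\log(N/k)/V$ tends to $(1+\delta)(1-qb)t_0$. For small $\delta$, case (a) of Proposition A therefore applies with a fixed $t_1\in((1-qb)t_0,t_c)$. It gives $\limsup V\mathcal E\le C\varepsilon\phi\tau$, with $C$ independent of $M$ and $\varepsilon$. Letting $M\to\infty$ in (11), we get $\Delta\le C\varepsilon\phi\,\varepsilon^{-b}$.

**Lower bound.** Take $b<b_*$. Choose $s>2$ and $t_1$ with $\mathcal I(s)<t_1<(1-qb)t_0$. Let $\varepsilon_1=\varepsilon$ and $\Omega=[\sqrt\tau,\sqrt{s\tau/2}]$.

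Then $\varepsilon'\le C\varepsilon^{1-qb}$, so $\rho\log(1/\varepsilon')\ge t_1$ eventually. Also $\rho\to0$, $m^2\ge\tau$, $h\le s\tau/2$ and $\varepsilon h\to0$. Expression (12) is thus at least $(s/2-1-o(1))\phi\tau$, and (7) gives $\Delta\ge c\,\varepsilon\phi\,\varepsilon^{-b}$.

Letting $b\to b_*$ from both sides proves the claim for finite $t_0$.

Finally, let $t\to\infty$ with $\varepsilon\le C_0\phi$. Then $\phi=\varepsilon^{1+o(1)}$. By monotonicity, $\Delta$ lies between its value at any fixed load $t_0'>t_c$ and its value at the poison rate $C_0\phi$. Both of these poison rates are $\varepsilon^{1+o(1)}$. The finite case and Result 4(ii) give

$$\varepsilon^{-(1-t_c/t_0')/q+o(1)}\le\frac{\Delta}{\varepsilon\phi}\le\varepsilon^{-1/q+o(1)} .$$

Let $t_0'\to\infty$. ∎
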